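\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{{\cal R}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cH}{{\cal H}}
\newcommand{\E}{{\bf E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}{\mathop{\rm avg}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Quasi-Monte Carlo at optimal discrepancy:\\[1mm]
entropy, freezing and the true error width}\\[6mm]
{\bf Abstract}
\end{center}
Discrepancy-based error estimates treat a point set as a typical member of
the ensemble of all sets with the same discrepancy. We determine the
entropy of these ensembles, up to constant factors, in every dimension
$D\ge3$ and down to the optimal order of discrepancy. The Gaussian theory
of Hoogland and Kleiss has the correct order until the unnormalized
quadratic discrepancy $R$ reaches $(\log N)^{D-3/2}$. Below this value the
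ensemble freezes, and its entropy is of order $NR^{2/(2D-3)}$. Smooth
additive integrands still have Gaussian errors in the canonical ensemble,
but with a larger width. For optimal sets in three dimensions it is of order
$N^{-3/2}(\log N)^{2/3}$, where $N^{-3/2}$ is predicted.

\section{Introduction}
A Quasi-Monte Carlo point set is chosen for its low discrepancy, and one
would like to convert this one number into confidence levels for the
integration error. Hoogland and Kleiss \cite{HK} proposed to do so by
conditioning $N$ independent uniform points on the value $s$ of their
discrepancy. They obtained a master formula for the error distribution,
found it to be nearly Gaussian in two models, and asked for an extension to
realistic discrepancies in more dimensions.

Their derivation lets $N\to\infty$ at fixed $s$. For the point sets that
make Quasi-Monte Carlo worthwhile, however, $s$ is only a power of $\log N$
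divided by $N$. To find the error distribution there, we must know how many
point sets have so small a discrepancy. In this paper we answer that
question and deduce the error width. The answer changes its form at a
definite value of the discrepancy, and optimal point sets lie on the side
where the Gaussian theory fails.

The smallest possible order of the quadratic discrepancy has long been
known \cite{Roth,Chen,HKP}. Much less is known about the abundance of the
sets that attain it. The binary $(0,m,2)$-nets have been counted exactly
(see \cite{BF}), and Suzuki and Goda \cite{SG} bound the number of
$(0,m,D)$-nets from above. Random sets can be brought to polylogarithmic
discrepancy by modest alterations \cite{DFGR,SV}. Closest in spirit to our
upper bound are the recent lower bounds of Wei \cite{Wei} for colourings of
random planar sets, which also proceed by revealing digits, and of Ullrich
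\cite{Ull} for general measures. The canonical ensemble that we use is a
kernel Gibbs measure of the type studied in \cite{RBM}.

Section 2 fixes the notation and records the Gaussian prediction. In
section 3 we state the entropy theorem and derive the error distribution
from it. Its lower and upper bounds are proved in sections 4 and 5.
Section 6 carries it over to the $L_2$ star discrepancy and to nets.

\section{Notation and definitions}
We fix $D\ge3$, take $N$ large, and write
\[
L=\log_2N\;,\qquad \gamma={1\over 2D-3}\;.
\]
The positive constants $c,C$ depend only on $D$, and on the integrand when
there is one; $A\asymp B$ means $cB\le A\le CB$. A point set is a list
$X=(x_1,\ldots,x_N)$ in $[0,1)^D$, which we also view as a torus. Greek
indices label coordinates, and volume means Lebesgue measure on
$[0,1)^{DN}$.

For $k\in{\mathbb Z}^D$ put $\bar k^\mu=\max(1,|k^\mu|)$ and
$r(k)=\prod_\mu\bar k^\mu$. Our discrepancy is the unnormalized diaphony,
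\begin{equation}
\cR(X)^2=\sum_{k\ne0}{|S_k|^2\over r(k)^2}\;,\qquad
S_k=\sum_{j=1}^Ne^{2\pi i\,k\cdot x_j}\;.
\label{dia}
\end{equation}
The quantity $s=\cR^2/N$ is the $D$-dimensional product form of the
realistic model in section 5 of \cite{HK}. Every point set obeys Roth's
bound $\cR(X)\ge cL^{(D-1)/2}$; see \cite{HKP} for this periodic version.

The unnormalized $L_2$ star discrepancy is $\cR_*(X)=\|F\|_2$, where
$F(y)=\#\{i:x_i\in[0,y)\}-N\prod_\mu y^\mu$. For a set $A$ of coordinates,
let $F_A$ be $F$ with the coordinates outside $A$ put equal to 1. Partial
integration gives, for $k\ne0$,
\begin{equation}
S_k=\sum_A\;\prod_{\mu\in A}(-2\pi ik^\mu)
\int e^{2\pi i\,k^A\cdot y^A}F_A\,dy^A\;,
\quad\mbox{so}\quad \cR^2\le C\sum_A\|F_A\|_2^2\;.
\label{parts}
\end{equation}
We write $V(R)$ and $V_*(R)$ for the volumes of $\{\cR\le R\}$ and
$\{\cR_*\le R\}$.

The {\it canonical ensemble\/} $P_\beta$ has density proportional to
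$\exp(-\beta\cR(X)^2)$. It is a mixture of the fixed-$s$ ensembles of
\cite{HK}, and corresponds to the value $t=-N\beta$ of the Laplace variable
used there.

Integrands are smooth and periodic. We put
\[
\eta(f)={1\over N}\sum_if(x_i)-\int f\;,\qquad
\|f\|_+^2=\sum_kr(k)^2|\hat f(k)|^2\;.
\]
The {\it additive part\/} $f_1$ of $f$ is the sum of its $D$ centred
one-dimensional marginals.

For comparison only, we record what the formulae of \cite{HK} predict when
they are extrapolated to $s=R^2/N$, with $R$ a power of $L$. Their saddle
point is given by $s=\sum_{k\ne0}(r(k)^2+2N\beta)^{-1}$. The number of $k$
with $r(k)\le a$ is of order $a(\log a)^{D-1}$, so that
$\beta\asymp NL^{2D-2}/R^4$. The predicted volume and error width are then
\begin{equation}
-\ln V_{\rm HK}\asymp{NL^{2D-2}\over R^2}\;,\qquad
\sigma_{\rm HK}\asymp{R^2\over N^{3/2}L^{D-1}}\;.
\label{pred}
\end{equation}

\section{The error distribution}
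A single point set, specified to precision $1/N$ and taken with all its
relabellings, fills a volume of about $N!\,N^{-DN}$, which is
$N^{-(D-1)N}e^{-O(N)}$. We therefore call $\ln V+(D-1)N\ln N$ the
{\it entropy}. Our main result is the following.

\begin{theorem}
There is a constant $C_0$ such that
\begin{align}
\ln V(R)+(D-1)N\ln N&\asymp NR^{2/(2D-3)}
&&\mbox{if }\;C_0L^{(D-1)/2}\le R\le L^{D-3/2},\label{frozen}\\
-\ln V(R)&\asymp NL^{2D-2}/R^2
&&\mbox{if }\;L^{D-3/2}\le R\le L^{D-1}.\label{liquid}
\end{align}
The same holds for $V_*$.
\end{theorem}

Thus $V=N^{-o(N)}$ when $R/L^{D-3/2}\to\infty$, while
$V=N^{-(D-1-o(1))N}$ when this ratio tends to zero. This is what we mean by
freezing. We postpone the proof and turn to the integration error. For
$R=R_N$ in the range of Theorem 1, define
\[
M=N\min\left(R^{2\gamma},\,L^{2D-2}/R^2\right),\qquad
\beta={M\over R^2}\;,\qquad \sigma={1\over N\sqrt{2\beta}}\;.
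\]

\begin{theorem}
Under $P_\beta$ we have $cR\le\cR(X)\le CR$ with probability tending to 1.
For every integrand $f$ and real $\omega$,
\begin{equation}
\E\,e^{i\omega\eta(f)/\sigma}
=e^{-\omega^2\|f_1\|_+^2/2}\;\E\,e^{i\omega\eta(f-f_1)/\sigma}+o(1)\;.
\label{clt}
\end{equation}
In particular $\eta(f_1)/\sigma$ tends in law to a centred Gaussian with
variance $\|f_1\|_+^2$.
\end{theorem}

\begin{proof}
We first locate the discrepancy. For every $R'$, the normalization of
$P_\beta$ is at least $V(R')e^{-\beta R'^2}$.

Let $R\le L^{D-3/2}$. The upper bound in (\ref{frozen}) holds trivially
beyond $L^{D-3/2}$, since $V\le1$. Hence
\[
P_\beta(2^lR<\cR\le2^{l+1}R)\le\exp\left((C4^{\gamma l}-4^l+1)M\right),
\]
and summing over large $l$ gives $\cR\le CR$. If $R$ is within a constant
factor of $L^{(D-1)/2}$, Roth's bound gives $\cR\ge cR$. Otherwise, take
$R'=\delta R$ with $\delta$ a small constant. By (\ref{frozen}) and
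$\gamma<1$, the normalization is at least $N^{-(D-1)N}e^{cM}$. So
$P_\beta(\cR\le\delta'R)\le\exp((C\delta'^{2\gamma}-c)M)$, which tends to
zero for a sufficiently small constant $\delta'$.

Let $R\ge L^{D-3/2}$. By (\ref{liquid}) the normalization is at least
$e^{-CM}$, which gives $\cR\le CR$. It also gives
$P_\beta(\cR\le\delta R)\le\exp((C-c\delta^{-2})M)$ provided
$\delta R\ge L^{D-3/2}$. For the remaining values of $R$, compare with the
case $R=L^{D-3/2}$: decreasing $\beta$ increases $\cR$ stochastically.

To prove (\ref{clt}) we change variables, as Johansson \cite{Joh} did for
log-gases. Put $\Delta=\sum_i\delta_{x_i}-N\,dx$. Then $\cR=\|\Delta\|_-$,
where $\|\cdot\|_-$ is the norm dual to $\|\cdot\|_+$. Fix a real $\xi$, and
move every point by
\[
\Phi(x)=x+{z\over4\pi^2N}\nabla f_1(x)\;,\qquad z={\xi\over\sqrt{2\beta}}\;.
\]
We have $NL^{2-2D}\le\beta\le N$, so $z\to0$ and $\beta|z|=O(\sqrt N)$. The
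Jacobian for the whole point set is $1+O(z)$.

In one dimension $\|\phi\|_+^2=(\int\phi)^2+\|\phi'\|_2^2/4\pi^2$. So
composition with a circle map of derivative $1+O(z/N)$ changes this norm by
a factor $1+O(z/N)$. Since $\Phi$ is a product of such maps, the same is
true of $\Phi$ and, by duality, of its push-forward $\Phi_*$ in the norm
$\|\cdot\|_-$.

The move replaces $\Delta$ by $\Phi_*\Delta+zg\,dx$, plus a density of size
$O(z^2/N)$. Here $g=-\nabla^2f_1/4\pi^2$, so that
$\hat g(k)=r(k)^2\hat f_1(k)$. Write $Y=\eta(f_1)/\sigma$ and
$Y'=\eta(f-f_1)/\sigma$. Uniformly on $\Omega=\{\cR\le L^D\}$,
\begin{align*}
\beta\cR(\Phi X)^2-\beta\cR(X)^2
&=2\beta z\Delta(f_1)+\beta z^2\|f_1\|_+^2+O(\beta|z|L^{2D}/N)\\
&=\xi Y+\tfrac12\xi^2\|f_1\|_+^2+o(1)\;.
\end{align*}
Moreover $Y'$ changes by $o(1)$, because $\int g\,(f-f_1)=0$. Both $\Omega$
and $\Phi\Omega$ contain $\{\cR\le L^D/2\}$, and so have probability
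$1-o(1)$. The change of variables, applied first with $\omega=0$ to bound
$\E[1_\Omega e^{-\xi Y}]$, now yields
\[
\E\left[1_\Omega\,e^{i\omega Y'-\xi Y}\right]
-e^{\xi^2\|f_1\|_+^2/2}\,\E\,e^{i\omega Y'}\longrightarrow0\;.
\]
The left side is entire in $\xi$ and locally bounded, uniformly in $N$. By
Vitali's theorem it also tends to zero at $\xi=-i\omega$, which is
(\ref{clt}).
\end{proof}

We can now compare the true width with the prediction (\ref{pred}):
\begin{equation}
{\sigma\over\sigma_{\rm HK}}\asymp
\max\left(1,\;\left(L^{2D-3}/R^2\right)^{(D-1)/(2D-3)}\right).
\end{equation}
The prediction has the right order if and only if $R\ge cL^{D-3/2}$. Below
that value the width is of order $N^{-3/2}R^{(2D-4)/(2D-3)}$. For $D=3$ and
optimal discrepancy, $R\asymp L$, this is $N^{-3/2}L^{2/3}$, whereas
$\sigma_{\rm HK}\asymp N^{-3/2}$.

The failure is not confined to additive integrands. By (\ref{clt}) and
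Esseen's inequality
$P(|Z|\le a)\le Ca\int_{-1/a}^{1/a}|\E e^{i\omega Z}|\,d\omega$, every $f$
with $f_1\ne0$ satisfies $\limsup P_\beta(|\eta(f)|\le a\sigma)\le Ca$.
Hence, if $R=o(L^{D-3/2})$, an error bar equal to any fixed multiple of the
predicted width contains the true integral with probability tending to
{\it zero}.

\section{A lower bound: redrawing digits}
We construct many point sets of low discrepancy by choosing their binary
digits one at a time. Write $x'=(x^2,\ldots,x^D)$. In one dimension, a Haar
function of level $l\ge0$ equals $+1$ and $-1$ on the two halves of a dyadic
interval of length $2^{-l}$, and vanishes elsewhere. The constant function 1
has level $-1$. For $j=(j^2,\ldots,j^D)\ne(-1,\ldots,-1)$, let $\cH_j$ be
the set of products of Haar functions with these levels. It has $2^{|j|}$
members with disjoint supports, where $|j|=\sum_\mu\max(j^\mu,0)$.

Following Chen \cite{Chen}, we add one uniformly random vector to all the
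$x_i'$, digit by digit modulo 2. Such a digit shift preserves volume. For
every $y\in[0,1]^D$, the shifted set satisfies
\begin{equation}
\E F(y)^2\le\left(\#\{i:x_i^1<y^1\}-Ny^1\right)^2
+\sum_j2^{-|j|}\sum_{h\in\cH_j}\Big(\sum_{x_i^1<y^1}h(x_i')\Big)^2 .
\label{walsh}
\end{equation}
This follows from Parseval's identity in the shift. Indeed, the Walsh
functions of level $j$ and the functions $2^{|j|/2}h$ are orthonormal bases
of the same space, and the Walsh coefficients of level $j$ of an anchored box
are at most $2^{-|j|}$ in modulus.

We shall take $x_i^1\in[(i-1)/N,i/N)$. Put
\[
A_h(l)=\sum_{i\le l}h(x_i')\;,\qquad
Q_j=2^{-|j|}\sum_{h\in\cH_j}
\Big(A_h(N)^2+{1\over N}\sum_{l=1}^NA_h(l)^2\Big).
\]
By (\ref{parts}) and (\ref{walsh}), the means of $\cR^2$ and $\cR_*^2$ over
the shift are at most $C(1+\sum_jQ_j)$.

Let $J=\lceil L\rceil$, and call $j$ {\it coarse\/} if all its components
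are less than $J$. The coarse $Q_j$ depend only on the first $J$ digits of
the coordinates. We leave all later digits random. The other levels then
have $\E Q_j\le2N2^{-|j|}$, with a bounded sum.

Suppose now that there are $\cal N$ choices of the first $J$ digits of
$x_1',\ldots,x_N'$ for which the coarse $Q_j$ sum to at most $q$, where
$q\ge1$. Markov's inequality and the $N!$ relabellings give
\begin{equation}
V(C\sqrt q),\;V_*(C\sqrt q)\;\ge\;
\tfrac12\,e^{-N}\,{\cal N}\,2^{-(D-1)JN}\;.
\label{vol}
\end{equation}

To find such digits we use a theorem of Kulkarni, Reis and Rothvoss
\cite[Theorem 1]{KRR}, which builds on work of Banaszczyk. For any vectors
$v_1,\ldots,v_B$ of Euclidean norm at most 1, it provides random signs
$\theta_b$ such that $\E\langle e,\sum_{b\le l}\theta_bv_b\rangle^2\le100$
for every $l$ and every unit vector $e$.

\begin{lemma}
Let $H$ and $\lambda$ be positive integers with
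$\lambda\le\Lambda=(H+1)^{D-2}$. Fix the first $H$ digits of the coordinates
$2,\ldots,\nu-1$ and the first $m$ digits of coordinate $\nu$, for all
points. Then there are at least $2^N4^{-\lceil N/\lambda\rceil}$ choices of
the next digits of coordinate $\nu$ for which $\sum Q_j\le C\lambda\Lambda^2$.
The sum is over the $j$ with $j^\mu<H$ for $\mu<\nu$, $j^\nu=m$, and
$j^\mu=-1$ for $\mu>\nu$.
\end{lemma}

\begin{proof}
Encode the new digits by signs $\ve_i$. The values at $x_i'$ of the Haar
functions concerned form a vector $\ve_iv_i$, where $v_i$ is known and
$|v_i|^2\le\Lambda$. Cut the indices into $B=\lceil N/\lambda\rceil$
consecutive blocks of length at most $\lambda$. By Markov's inequality, at
least $2^{N-B}$ sign vectors satisfy $|\sum\ve_iv_i|^2\le2\lambda\Lambda$ on
every block.

Take one of these, and multiply its blocks by the random signs $\theta_b$
that the quoted theorem provides for the block sums. The complete blocks in
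$A_h(l)$ have mean square at most $C\lambda\Lambda$. The squares of the
contributions of the incomplete block sum over $\cH_j$ to at most
$\lambda^2$. Thus $\E Q_j\le C\lambda\Lambda$ for each of at most $\Lambda$
levels, and some choice of $\theta$ gives the required bound. Each sign
vector obtained in this way comes from at most $2^B$ original ones.
\end{proof}

For (\ref{frozen}) we begin with an algebraic point set and redraw only its
last digits. Let $x_1',\ldots,x_N'$ be the first terms of a binary
$(t,D-1)$-sequence, with $t$ depending only on $D$ \cite{Nied}. This means
that, for $l\ge t$, each of the successive blocks of $2^l$ terms puts $2^t$
points in every dyadic box of volume $2^{t-l}$. Take $l=|j|+D-1+t$. Then
$h\in\cH_j$ sums to zero on each block, and its support contains at most $C$
points of each block. Therefore $|A_h|\le C$ and $Q_j\le C$. Likewise, a
dyadic box of volume at most $2^{-J}$ contains at most $C$ of the $N$ points.

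Let $3\le H\le J$. We redraw the digits $J-H+1,\ldots,J$ of coordinate $D$,
in this order, by Lemma 1 with $\lambda=4$. The coarse levels are of three
kinds.
\begin{itemize}
\item Those with $j^D<J-H$ are unaffected, and contribute at most
$CL^{D-1}$.
\item Those with $j^D\ge J-H$ and all other components below $H$ contribute
at most $CH^{2D-3}$, by the lemma.
\item For the rest, the support of each $h$ still contains at most $C$
points. So $Q_j\le CN2^{-|j|}$, and these levels contribute at most $C$.
\end{itemize}
We can thus use (\ref{vol}) with $q=C(L^{D-1}+H^{2D-3})$ and
${\cal N}\ge2^{HN/3}$. Taking $C_0$ large and $H=\lfloor cR^{2\gamma}\rfloor$
proves the lower bound on the volume in (\ref{frozen}).

For (\ref{liquid}) we draw all $(D-1)J$ digits by Lemma 1, with $H=J$ and
$\lambda\le L$, one coordinate after another. Then $q=C\lambda L^{2D-3}$,
and the right side of (\ref{vol}) is at least $\exp(-CNL/\lambda)$. We take
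$\lambda=\lfloor cR^2/L^{2D-3}\rfloor$. If this is zero, the bound
$V,V_*\ge N^{-(D-1)N}$ just proved is already sufficient.

\section{An upper bound: predicting digits}
We shall show that, at low discrepancy, most digits are almost determined by
the earlier ones. Low discrepancy forces the next digits to be balanced in
boxes of many different shapes. These constraints are nearly independent
unless the points form tight clusters. A tight cluster, on the other hand,
can split only rarely, so its members usually share their next digit. The
proof combines these two effects.

Let $L^{(D-1)/2}\le R\le L^D$. Call $X$ {\it admissible\/} if
$\cR(X)\le L^{2D}$ and the terms of (\ref{dia}) with
$\min_\mu|k^\mu|\ge L^{4D}$ sum to at most $R^2$. This property is invariant
under translations of the torus. We bound the volume $V'(R)\ge V(R)$ of the
admissible sets; the extra generality is needed in section 6.

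\subsection*{Steps and shapes}
The {\it step\/} $(\nu,m)$ reveals digit $m+1$ of coordinate $\nu$ of all
points, as a vector $\ve\in\{\pm1\}^N$. Steps are taken in order of
increasing $m$. For $\sqrt L\le H\le L$, the {\it class\/} $H$ consists of
the steps with
\[
H\le\min(Dm-L,\;L-m)<2H\;.
\]
It has at most $CH$ members. Put $d=\lceil\sqrt H\,\rceil$ and
$\ell=R^2/H^{D-1}\ge1$, and choose an integer $u$ such that $n=N2^{-u}$
satisfies
\begin{equation}
\sqrt{\ell H^{D-2}}\le n\le L^{3D}\;.
\label{nrange}
\end{equation}
The {\it shapes\/} of a step in this class form the set
\[
\cJ=\{j\in{\mathbb Z}^D:\;j^\nu=m,\;\;|j|=u,\;\;
d\le j^\mu\le m-2d\;\mbox{ for }\mu\ne\nu\}\;.
\]
Since $u=L-O(\ln L)$, the number $(u-m)/(D-1)$ is at distance at least $cH$
from both $0$ and $m$. Hence $|\cJ|\ge cH^{D-2}$. For fixed $\nu$, all
shapes of the class lie within $CH$ of $(L/D,\ldots,L/D)$ or of $Le_\nu$,
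where $e_\nu$ is a unit vector. There are thus at most $CH^{D-1}$ of them.

Let $\kappa$ be the convolution square of $(1-2|t|)_+$, normalized by
$\kappa(0)=1$. It is Lipschitz, takes values in $[0,1]$, vanishes outside
$[-1,1]$, and is at least $1/4$ on $[-1/2,1/2]$. Its Fourier transform
satisfies $0\le\hat\kappa(\xi)\le C(1+|\xi|)^{-4}$. Write $\|x\|$ for the
distance from $x$ to the nearest integer, and $[x]_l$ for $x$ truncated
after $l$ digits. Define
\[
\kappa_l(x,y)=\kappa\left(2^l\|[x]_{l+d}-[y]_{l+d}\|\right),\qquad
\chi_l(x,y)=1\left\{\|[x]_l-[y]_l\|\le2^{-l}\right\}.
\]
Both vanish unless $\|x-y\|\le2^{1-l}$, and $\chi_l=1$ if
$\|x-y\|\le2^{-l}$.

For $j\in\cJ$ and an integer $\theta\in[d,2d)$, we define symmetric
$N\times N$ matrices by
\begin{align*}
K_j(i,i')&=1\left\{[x_i^\nu]_m=[x_{i'}^\nu]_m\right\}
\prod_{\mu\ne\nu}\kappa_{j^\mu}(x_i^\mu,x_{i'}^\mu)\;,\\
K^\flat_{j\theta}(i,i')&=K_j(i,i')\,
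\max_{\mu\ne\nu}\chi_{j^\mu+\theta}(x_i^\mu,x_{i'}^\mu)\;,\qquad
K^\sharp_{j\theta}=K_j-K^\flat_{j\theta}\;.
\end{align*}
The matrix $K_j$ is positive semidefinite with unit diagonal, and $K^\flat$
is its part on the tight clusters. Let $q_{j\theta}$ be the diagonal matrix
of the row sums of $K^\flat_{j\theta}$, which are at least 1. Averaging over
$j$ and $\theta$, put
\[
T=\av q^{-1}K^\flat\;,\qquad W=\av q^{-1}K^\sharp\;,\qquad
G=\av q^{-1}Kq^{-1}\;.
\]
All these matrices depend only on the first $m$ digits of the coordinates,
and so are known before the step. Finally, let
\[
a(\ve)={1\over N}\Big(\av_j\,\langle\ve,K_j\ve\rangle+|\ve-T\ve|^2\Big)\;,
\qquad b={1\over N}\sum_{i,i'}W(i,i')^2\;.
\]

\subsection*{The number of choices in one step}
\begin{lemma}
Let $\Sigma=\{\ve\in\{\pm1\}^N:a(\ve)\le a_0\}$, and suppose $b\le b_0$. Put
$\phi(x)=x\ln(e/x)$ for $x\le1$ and $\phi(x)=1$ for $x\ge1$. Then
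\begin{equation}
|\Sigma|\le\exp\left(N\phi(24a_0+5b_0)\right).
\label{few}
\end{equation}
If $a_0=1/100$ and $1\le b_0\le\sqrt N$, then also
\begin{equation}
|\Sigma|\le2^{N+1}\exp(-cN/b_0)\;.
\label{some}
\end{equation}
\end{lemma}

\begin{proof}
We have $\ve+W\ve=(\ve-T\ve)+\av q^{-1}K\ve$, and the function $a$ is convex.
So the Cauchy--Schwarz inequality for the forms $K_j$ gives
\begin{equation}
\langle v,\ve+W\ve\rangle\le\sqrt{a_0N}\,
\left(|v|+\langle v,Gv\rangle^{1/2}\right)
\label{key}
\end{equation}
for all $v\in{\mathbb R}^N$ and all $\ve$ in the convex hull of $\Sigma$.

The $K^\flat$ part of $G$ is symmetric and non-negative with row sums at most
1, so its operator norm is at most 1. The $K^\sharp$ part lies entrywise
between 0 and $W$, so at most $b_0N$ of its eigenvalues exceed 1. Also, at
most $4b_0N$ singular values of $W$ exceed $1/2$. There is therefore a
subspace $U$ of codimension at most $5b_0N$ on which
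\[
\langle v,Gv\rangle\le2|v|^2\;,\qquad |W^{\sf T}v|\le|v|/2\;.
\]
The space $U'=(1+W^{\sf T})U$ has the same dimension as $U$.

Suppose that $\Sigma$ realizes all sign patterns on an index set $I$. The
vectors of $U'$ supported on $I$ form a space of dimension at least
$|I|-5b_0N$. Let $g$ be an extreme point of its intersection with
$[-1,1]^N$. At least $|I|-5b_0N$ entries of $g$ are $\pm1$. Write
$g=v+W^{\sf T}v$ with $v\in U$, so that $|v|\le2|g|$, and choose
$\ve\in\Sigma$ with the signs of $g$. By (\ref{key}),
\[
|g|^2\le\langle g,\ve\rangle=\langle v,\ve+W\ve\rangle
\le2(1+\sqrt2)\sqrt{a_0N}\,|g|\;.
\]
Thus $|I|\le(24a_0+5b_0)N$. The Sauer--Shelah lemma \cite{Sauer} says that
$|\Sigma|\le\sum_{l\le k}{N\choose l}\le e^{N\phi(k/N)}$ if every such $I$
has at most $k$ elements. This proves (\ref{few}).

For (\ref{some}), let $g$ be uniform on $\{\pm1\}^N$. The trace of $G$ is at
most $N$, and $W$ has zero diagonal. By the inequalities of Markov and
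Chebyshev, with probability at least $1/2$ we have
\[
\langle g,Gg\rangle\le8N\;,\qquad|W^{\sf T}g|^2\le8b_0N\;,\qquad
|\langle g,Wg\rangle|\le4\sqrt{b_0N}\;.
\]
For such $g$, and $\ve$ in the convex hull of $\Sigma$, (\ref{key}) gives
\[
N-4\sqrt{b_0N}-|g-\ve|\left(1+\sqrt{8b_0}\right)\sqrt N
\le\langle g,\ve+W\ve\rangle\le0.4\,N\;.
\]
So $g$ is at distance at least $\rho=c\sqrt{N/b_0}$ from the convex hull.
Talagrand's inequality \cite{Tal},
$P(\Sigma)\,P({\rm dist}(g,{\rm conv}\,\Sigma)\ge\rho)\le e^{-\rho^2/16}$,
completes the proof.
\end{proof}

\subsection*{The sizes of $a$ and $b$}
\begin{lemma}
Translate an admissible set by a uniformly random vector of the torus, and
evaluate $a$ at the actual digits of the translate. Summing over the steps of
class $H$, we have
\[
\E\sum a\le CH\left({\ell\over n}+{\ln L\over\sqrt H}\right),\qquad
\sum b\le CH\,{n\over H^{D-2}}\;.
\]
The second bound holds for every translation.
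\end{lemma}

\begin{proof}
It suffices to treat one value of $\nu$.

{\it Close pairs.} Let $w(t)=\min(t^2,t^{-2})$. The $k$th Fourier
coefficient of $\kappa(2^l\|x\|)$ is at most
$C2^l\bar k^{-2}w(\bar k2^{-l})$. For every integer $v$,
\begin{equation}
\sum_{|j|=v}\;\sum_{k\ne0}{|S_k|^2\over r(k)^2}\,
\min(1,\bar k^\nu2^{-j^\nu})^2\prod_{\mu\ne\nu}w(\bar k^\mu2^{-j^\mu})
\le CR^2\;,
\label{four}
\end{equation}
where all components of $j$ are required to be at least $L^{1/4}$. Indeed,
the components $\mu\ne\nu$ determine $j$, and $\sum_lw(\bar k2^{-l})\le C$.
If some $|k^\mu|<L^{4D}$, the sum over $j$ gains a further factor
$L^{8D}4^{-L^{1/4}}$, so that such $k$ contribute $o(1)$ in total.

Let $NP(j)$ be the number of ordered pairs $(i,i')$ with
$\|x_i^\mu-x_{i'}^\mu\|\le2^{1-j^\mu}$ for all $\mu$. We majorize the
indicator of this event by
$C\prod_\mu\kappa(2^{j^\mu-2}\|x_i^\mu-x_{i'}^\mu\|)$ and expand in a
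Fourier series. For any set $\cal K$ of vectors $j$ as in (\ref{four}),
this gives
\begin{equation}
\sum_{j\in\cal K}P(j)\le C\left(|{\cal K}|\,N2^{-v}+R^2\,2^v/N\right).
\label{pairs}
\end{equation}
In particular $P(j)\le L^C$ for every shape.

{\it The first term of $a$.} Omitting the truncation in $\kappa_l$ changes
$\langle\ve,K_j\ve\rangle$ by at most $C2^{-d}NP(j)$, which is negligible.
Next,
\[
\ve_i\ve_{i'}\,1\{[x_i^\nu]_m=[x_{i'}^\nu]_m\}=\sum_hh(x_i^\nu)h(x_{i'}^\nu)\;,
\]
summed over the Haar functions of level $m$. Its mean over translations is a
function of $x_i^\nu-x_{i'}^\nu$ with Fourier coefficients
$2^m|\hat h(k)|^2$. These vanish at $k=0$ and are at most
$C2^m\bar k^{-2}\min(1,\bar k2^{-m})^2$. By (\ref{four}), the sum of
$\E\langle\ve,K_j\ve\rangle$ over all shapes of the class is at most
$C2^uR^2=CNH^{D-1}\ell/n$. Division by $N|\cJ|$ gives $CH\ell/n$.

{\it The second term of $a$.} The rows of $T$ are probability vectors, so
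$|\ve-T\ve|^2\le2\sum_i|(\ve-T\ve)_i|$. Abbreviating
$\chi^\mu=\chi_{j^\mu+\theta}(x_i^\mu,x_{i'}^\mu)$, we have
\begin{equation}
|(\ve-T\ve)_i|\le2\av_{j,\theta}\;\sum_{\mu\ne\nu}
{\sum_{i':\,\ve_{i'}\ne\ve_i}K_j(i,i')\chi^\mu\over
 \sum_{i'}K_j(i,i')\chi^\mu}\;.
\label{split}
\end{equation}
Fix $\mu$. Let $p$ be the vector $j+\theta e_\mu$ with component $\nu$
deleted, and define
\[
Z_p(i,m)=\sum_{i'}1\{[x_i^\nu]_m=[x_{i'}^\nu]_m\}\;
\chi_{p^\mu}(x_i^\mu,x_{i'}^\mu)
\prod_{\lambda\ne\mu,\nu}\kappa_{p^\lambda}(x_i^\lambda,x_{i'}^\lambda)\;.
\]
This is at least 1 and non-increasing in $m$. When $\chi^\mu=1$, the omitted
factor $\kappa_{j^\mu}$ is at least $1-C2^{-d}\ge1/2$. The fraction in
(\ref{split}) is therefore at most
\[
2\,{Z_p(i,m)-Z_p(i,m+1)\over Z_p(i,m)}\le2\ln{Z_p(i,m)\over Z_p(i,m+1)}\;.
\]
The pair $(p,m)$ determines $\theta=|p|+m-u$, and hence $j$. For fixed $p$
the logarithms thus telescope to at most $\ln Z_p(i,m_p)$, where $m_p$ is the
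smallest $m$ that occurs with $p$. The mean of $Z_p(i,m_p)$ over $i$ is at
most $P(j)\le L^C$ for the corresponding shape $j$. By Jensen's inequality,
the mean of its logarithm is at most $C\ln L$. There are at most $CH^{D-1}$
vectors $p$, and the average in (\ref{split}) has at least $cH^{D-2}d$ terms.
The total contribution is at most $CH(\ln L)/d$, as required.

{\it The quantity $b$.} Suppose that $K^\sharp_{j\theta}$ and
$K^\sharp_{j'\theta'}$ are both non-zero at $(i,i')$. If
$j'^\mu>j^\mu+2d$, then $\|x_i^\mu-x_{i'}^\mu\|\le2^{-j^\mu-\theta}$, which
makes $K^\sharp_{j\theta}(i,i')$ vanish. So $|j-j'|_\infty\le2d$. With
$\vee$ the componentwise maximum, it follows that
\[
b\le|\cJ|^{-2}\sum_{j,j'\in\cJ,\;|j-j'|_\infty\le2d}P(j\vee j')\;.
\]
Fix the difference $j'-j$, and let $t$ be its maximum norm. Its components
sum to zero, so one of them, say component $\mu$, is at least $t/D$. Put
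$t'=\min(\lceil t/D\rceil,\lfloor\log_2(n/\sqrt\ell)\rfloor)$. Then
$P(j\vee j')\le P(j+t'e_\mu)$. By (\ref{pairs}), the sum of this over all
shapes $j$ of the class is at most
\[
CH^{D-1}\left(n2^{-t'}+\ell\,2^{t'}/n\right)
\le CH^{D-1}\left(n2^{-t/D}+\sqrt\ell\right).
\]
There are at most $(4d+1)^{D-2}$ differences, and $d^{D-2}\sqrt\ell\le Cn$
by (\ref{nrange}). Summing over the differences gives at most $CH^{D-1}n$.
Division by $|\cJ|^2$ finishes the proof.
\end{proof}

\subsection*{Adding up the steps}
We first prove
\begin{equation}
V'(R)\le N^{-(D-1)N}\exp(CNH_0)\;,\qquad H_0=R^{2\gamma}\;.
\label{up1}
\end{equation}
This is trivial if $H_0\ge L/4$, so assume the contrary. Put
$m_0=\lceil(L+H_0)/D\rceil$ and $m_1=\lfloor L-H_0\rfloor$. Each step with
$m_0\le m<m_1$ belongs to one of the classes $H=H_0,2H_0,4H_0,\ldots$. These
are allowed, because
\begin{equation}
H_0\ge L^{(D-1)/(2D-3)}\quad\mbox{and}\quad{D-1\over2D-3}>{1\over2}\;.
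\label{half}
\end{equation}
In each class, choose $n$ within a factor 2 of its lower limit in
(\ref{nrange}). Both $\ell/n$ and $n/H^{D-2}$ are then at most
$2(H_0/H)^{D-3/2}\le2(H_0/H)^{3/2}$. The function $\phi$ is increasing,
concave and subadditive. So Lemma 3 and (\ref{half}) give
\begin{align*}
\E\sum_{\rm steps}\phi(a+b)
&\le C\sum_HH\left[\phi\left((H_0/H)^{3/2}\right)
+\phi\left(\ln L/\sqrt H\right)\right]\\
&\le CH_0+C\sqrt L\,(\ln L)^2\;\le\;C_1H_0\;.
\end{align*}
At least half of the translates of any admissible set thus satisfy
$\sum\phi(a+b)\le2C_1H_0$. Translations preserve volume, so $V'$ is at most
twice the volume of the sets with this property.

We count the possible first $m_1$ digits of such a set. At each step, round
$\min(1,a+b)$ up to a multiple $\alpha$ of $1/N$. There are at most
$(N+1)^{DL}$ resulting lists, and each has $\sum\phi(\alpha)\le CH_0$. Fix
one list. The first $m_0$ digits can be chosen in $2^{DNm_0}$ ways. After
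that, by (\ref{few}), each step has at most $\exp(29N\phi(\alpha))$ outcomes,
whatever the earlier digits were. Every complete choice has volume
$2^{-DNm_1}$. Hence
\[
V'(R)\le2(N+1)^{DL}\,2^{-DN(m_1-m_0)}\,e^{CNH_0}\;.
\]
Since $D(m_1-m_0)\ge(D-1)L-CH_0$, this is (\ref{up1}).

Next, for $R\ge L^{D-3/2}$ we prove
\begin{equation}
V'(R)\le\exp\left(-cNL^{2D-2}/R^2\right).
\label{up2}
\end{equation}
We use only the class $H=L/4$, which has at least $L/2$ steps. Now
$\ell\ge H^{D-2}$, so we may take $n$ between $C_2\ell$ and $2C_2\ell$, with
$C_2$ a large constant. By Lemma 3 and Markov's inequality, for at least half
of the translates of an admissible set, at least half of these steps have
\[
a\le1/100\;,\qquad b\le b_0=CR^2/L^{2D-3}\;.
\]
For independent uniform points, (\ref{some}) shows that a given step has this
property with conditional probability at most $2e^{-cN/b_0}$, whatever the
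earlier digits. Therefore $V'\le2\cdot2^{DL}(2e^{-cN/b_0})^{L/4}$, which
gives (\ref{up2}). Together with section 4, this proves Theorem 1 for $V$.

\section{Other criteria: anchored boxes and nets}
It remains to bound $V_*$ from above. Let $\cR_*(X)\le R\le L^{D-1}$, and
choose $z$ uniformly in $[1-1/L,1]^D$. Let $X^z$ consist of the $N'$ points
in $[0,z)$, rescaled to the unit cube. The function
$F^z(y)=F(z^1y^1,\ldots,z^Dy^D)$ differs from the discrepancy function of
$X^z$ by a multiple of $\prod y^\mu$. Such a term does not affect the modes
$k\ne0$, so (\ref{parts}) holds for $X^z$ with $F^z$ in place of $F$.

We always have $\|F^z\|_2\le CR$. For at least half of the values of $z$ we
also have $\|F^z_A\|_2^2\le CL^DR^2$ for all $A$, including the empty set.
For these $z$, it follows that $N'\ge(1-2D/L)N$ and
$\cR(X^z)^2\le CL^{3D-2}$. If (\ref{dia}) is restricted to the high modes in
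the definition of admissibility, each proper subset $A$ in (\ref{parts})
gains a factor $CL^{-4D}$. So $X^z$ is an admissible set of $N'$ points, with
parameter $CR$.

For independent uniform points, and given $z$ and $N'$, the points of $X^z$
are again independent and uniform. Consequently
\[
V_*(R)\le2\max_{(1-2D/L)N\le N'\le N}V'_{N'}(CR)\;.
\]
Since $N'\ln N'=N\ln N-O(N)$, the bounds (\ref{up1}) and (\ref{up2})
complete the proof of Theorem 1.

The theorem also limits the number of binary $(t,L,D)$-nets, digital or not,
for $N=2^L$ and fixed $t$. We count them as multisets of cells of side $1/N$,
and let the constants depend on $t$. Cutting the first axis into dyadic
intervals shows, as in section 4, that the first term and all the inner sums
in (\ref{walsh}) are bounded. At most $N$ of these sums are non-zero on each
level. So half of the digit shifts of a net have $\cR\le CL^{(D-1)/2}$. Each
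multiset occupies a volume of at least $N!\,2^{-tN}N^{-DN}$, and
(\ref{frozen}) shows that there are at most
\[
\exp\left(CN(\log N)^{(D-1)/(2D-3)}\right)
\]
nets when $D\ge3$. In the plane there are $N^{N/2}$ already for $t=0$
\cite{BF}.

\section{Conclusions and outlook}
We have found the order of the entropy of low-discrepancy point sets in every
dimension $D\ge3$, down to the optimal order of discrepancy. Optimal sets
retain only about $(\log N)^{(D-1)/(2D-3)}$ free bits per point, and this
order is attained by redrawing the last digits of an algebraic construction.

For additive integrands, the Gaussian shape and the variance at a given
Laplace variable survive in the canonical ensemble. What breaks down below
$(\log N)^{D-3/2}$ is the relation between that variable and the discrepancy,
and with it the error bar. In two dimensions this threshold coincides with
Roth's bound, so there is no room for the frozen range.

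We have not determined the constants in Theorem 1, or the law of the
non-additive part of the error. Theorem 2 concerns a mixture of values of $s$
within a bounded ratio. To obtain it for each individual $s$, one would need
the local slope of the entropy as well as its order.

\end{document}
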